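\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{\LARGE \bf Reciprocity of influence and the spread of cooperation\\ in a homogeneous coevolutionary public goods game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
This paper asks how far a minority can spread cooperation in a Public Goods Game whose players revise their actions and opinions by myopic best-response. The players have common payoff weights and interact on a strongly connected directed network. Everyone outside the minority is unprejudiced, and initially practises and fully supports defection. Measuring groups by their social power, we bound the share of players that the minority converts in terms of its own share and the distribution of link imbalances, which records how unequally neighbours influence each other. The bound holds for every revision sequence. Apart from a boundary case, it is asymptotically attained for every distribution of imbalances. It yields an explicit critical cost, below which a vanishing minority can convert the population on suitable networks with the given limiting distribution, and above which this is impossible. For undirected networks, we obtain the exact supremum of the number of converts per member of the minority.
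\end{abstract}

\section{Introduction}\label{sec:intro}
In a social dilemma, everyone benefits from cooperation while each individual has a reason to leave it to others~\cite{olson}. Movements that overcome this difficulty often begin with a small group of activists. Their success depends on winning allies, that is, people with no prior attachment to the cause who come to support it and pay the cost of taking part. How large the initial group must be is a central question in the theory of collective action~\cite{marwell}.

Winning an ally involves changing both an opinion and an action. A game in which the two coevolve was introduced for coordination problems in~\cite{aghbolagh}. For that game, Raineri et al.~\cite{raineri} gave an algorithm that decides whether a committed minority converts a given network, solved the complete graph, and proved that finding a smallest successful minority is NP-complete. Davidson et al.~\cite{davidson} brought the framework to social dilemmas, coupling a Public Goods Game (PGG) with the Friedkin--Johnsen model~\cite{friedkin}. Their subsequent work~\cite{davidson2} treats coexistence of cooperators and defectors on undirected networks, and proves convergence to full cooperation when every initial opinion is sufficiently favourable. Committed minorities in this setting were simulated in~\cite{ye}.

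Two features of the model in~\cite{davidson} motivate our work. First, because cooperation is costly, an unprejudiced player cooperates only if the opinions they hear average more than one half. When players respond directly to actions on an undirected network of bounded degree, Morris~\cite{morris} showed that such a demanding action cannot spread from a finite group to an infinite population. Second, the model permits directed influence, although the convergence results of~\cite{davidson,davidson2} assume symmetry. Asymmetry is known to matter for contagion. Spreading conditions for random networks with both one-way and two-way links appear in~\cite{payne}. In games of incomplete information, where a common prior plays the role of symmetry, the impact of a rare event can be bounded through the discrepancy between priors~\cite{oyama}. These works have no opinion layer. In the coevolutionary model, support also travels through players who still defect, so asymmetries accumulate along paths of every length.

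In this paper, we therefore ask: \emph{how many allies can a minority win, given how far influence is reciprocated?} Reciprocity here concerns who listens to whom, and involves no exchange of favours. To our knowledge, the question has not been posed before for coevolving actions and opinions. We answer it for players with common payoff weights, when those outside the minority are unprejudiced and start by fully supporting defection.

Our approach compares each path of influence with its reversal. To do so, we combine a Fourier representation of the minimum of two numbers, familiar from kernel methods~\cite{vedaldi}, with a tilted transition matrix of the kind used to study entropy production~\cite{lebowitz}. This turns a problem on a directed network into a family of Hermitian quadratic problems. The comparison with a walk with independent steps was suggested by the composition theorem for differential privacy~\cite{kairouz}. Our extremal networks carry a front along a line, as in~\cite{morris} and in spatially coupled codes~\cite{kudekar}.

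We make three contributions. We prove a bound on the share of allies, measured by social power, that holds on every strongly connected network and uses the network only through its distribution of link imbalances. We construct networks that attain the bound asymptotically for every such distribution, apart from a case of equality. Finally, we deduce the critical cost for contagion from a vanishing minority, and the exact critical mass over all undirected networks. Section~\ref{sec:model} sets out the model and the measure of imbalance, Section~\ref{sec:results} proves the results, and Section~\ref{sec:conclusion} discusses what remains open.

\section{The Model}\label{sec:model}

\subsection{Preliminaries}
Vectors and matrices are written in bold, and inequalities between vectors are entrywise. We write $\vect 0$, $\vect 1$ and $\mat I$ for the zero vector, the all-ones vector and the identity, and $\delta_b$ for the unit point mass at $b$. A \emph{profile} is a probability measure on $[0,1]$. Limits and neighbourhoods of profiles refer to weak convergence.

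The players $\mathcal V=\{1,\dots,n\}$ interact on a network with a row-stochastic matrix $\mat W$, where $w_{ij}$ is the weight that $i$ gives to the opinion of $j$. Self-loops are allowed, and the network is undirected if $\mat W=\mat W^\top$. We always take $\mat W$ to be irreducible, so that there is a unique positive vector $\vect v$ with $\vect v^\top\mat W=\vect v^\top$ and $\vect v^\top\vect 1=1$. The entry $v_i$ is the \emph{social power} of $i$, and the \emph{share} of a set of players is its total social power. If $\mat W$ is doubly stochastic, and in particular if it is symmetric, shares are ordinary fractions of the population. On general networks some weighting is needed, since one person to whom everyone listens can convert everyone.

\subsection{Coevolutionary Model}
We recall the model of~\cite{davidson}. Player $i$ has an action $x_i\in\{0,1\}$, with $1$ meaning cooperation, and an opinion $y_i\in[0,1]$ measuring support for cooperation. Their payoff is
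\begin{align}
\pi_i={}&\alpha_i\Big(\frac rn\sum_{j}x_j-x_i\Big)-\frac{\lambda_i}{2}(x_i-y_i)^2\notag\\
&-\frac{\beta_i}{2}\Big[(1-\gamma_i)\sum_jw_{ij}(y_i-y_j)^2+\gamma_i(y_i-u_i)^2\Big].\notag
\end{align}
Here $r\in(1,n)$ is the multiplier of the PGG, and $\gamma_i\in[0,1]$ is the attachment to a prejudice $u_i\in[0,1]$. We study a homogeneous population: the weights of the PGG, social influence and self-consistency take common values $\alpha,\beta,\lambda\in(0,1)$, with $\alpha+\beta+\lambda=1$. Define
\begin{equation}\label{eq:parameters}
\phi=\frac{\beta}{\beta+\lambda},\qquad
\eta=2\alpha\Big(1-\frac rn\Big)\frac{\beta+\lambda}{\beta\lambda},
\end{equation}
and $\theta=(1+\eta)/2$. We call $\eta>0$ the \emph{cost} of cooperation.

At each timestep $t\ge0$, the players in a set $\mathcal R(t)$ best-respond, breaking ties in favour of defection, and the others keep their state. The resulting rule for $i\in\mathcal R(t)$, derived in~\cite{davidson}, is
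\begin{align}
m_i(t)&=\gamma_iu_i+(1-\gamma_i)\sum\nolimits_jw_{ij}y_j(t),\notag\\
x_i(t+1)&=1\ \text{ if and only if }\ m_i(t)>\theta,\label{eq:action}\\
y_i(t+1)&=\phi\, m_i(t)+(1-\phi)\,x_i(t+1).\label{eq:opinion}
\end{align}

\begin{assumption}\label{a:revision}
For some finite $T$, each player is active at least once in any $T$ consecutive timesteps.
\end{assumption}

\begin{assumption}\label{a:minority}
The cost satisfies $\eta<1$. The players in a set $\mathcal S$, called \emph{activists}, have arbitrary $\gamma_i$, $u_i$ and initial states. Every player in $\mathcal U=\mathcal V\setminus\mathcal S$ has $\gamma_i=0$ and $x_i(0)=y_i(0)=0$.
\end{assumption}

The inequality $\eta<1$ is the condition in~\cite[Theorem~1]{davidson} for the all-cooperation consensus $(\vect1,\vect1)$ to be an equilibrium. Without it, no active player cooperates.

An \emph{ally} is a player in $\mathcal U$ who cooperates at least once. We denote the share of activists by $\mu$ and the share of allies by $a$. Our constructions use two kinds of activist, both starting at $(1,1)$. A \emph{committed} player has $\gamma_i=u_i=1$, and so never changes state. A \emph{founder} has $\gamma_i=0$, and differs from the players in $\mathcal U$ only in their initial state. Whenever $n$ varies, we keep $\phi$ and $\eta$ fixed, for instance by fixing the payoff weights and $r/n$.

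\subsection{Reciprocity of Influence}
The \emph{flow} on the ordered pair $(i,j)$ is $f_{ij}=v_iw_{ij}$. Note that $\sum_jf_{ij}=\sum_jf_{ji}=v_i$, and that the flows sum to one.

\begin{definition}[Imbalance]
The imbalance of a link and the profile of the network are
\begin{equation*}
b_{ij}=\frac{|f_{ij}-f_{ji}|}{f_{ij}+f_{ji}},\qquad
\nu_{\mat W}=\sum_{i,j\in\mathcal V}f_{ij}\,\delta_{b_{ij}},
\end{equation*}
where $b_{ij}=0$ if both flows vanish.
\end{definition}

A fully reciprocated link has imbalance $0$, and a one-way link has imbalance $1$. The mean of $\nu_{\mat W}$ is $1-\sum_{i,j}\min\{f_{ij},f_{ji}\}$, which is one minus the weighted reciprocity~\cite{squartini} of the flows.

Let $N$ be a random integer with $\mathbb P(N=k)=(1-\phi)\phi^{k-1}$ for $k\ge1$. If unprejudiced players hold their actions fixed and opinions settle, then \eqref{eq:opinion} makes $m_i$ the expected action at the end of an $N$-step random walk from $i$. Cooperation spreads when such walks tend to end among earlier cooperators. The next quantity will turn out to measure how strong this tendency can be.

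\begin{definition}[Critical cost]\label{d:Q}
Let $\ell(b)=\log\frac{1+b}{1-b}$, with $\ell(1)=\infty$. A \emph{$\nu$-step} is obtained by drawing $b$ from the profile $\nu$ and then taking $\pm\ell(b)$ with probabilities $(1\pm b)/2$. Let $Z_\nu$ be the sum of $N$ such steps, independent of each other and of $N$. The critical cost of $\nu$ is
\begin{equation*}
Q(\nu)=\mathbb P(Z_\nu>0)-\mathbb P(Z_\nu<0).
\end{equation*}
\end{definition}

To evaluate $Q$, let $\omega$ be the Cauchy distribution on $\mathbb R$ with density $2/(\pi(1+4s^2))$. For $p,p'\ge0$, put
\begin{equation*}
[p,p']_s=\sqrt{pp'}\,\exp\big(\mathrm i s\log(p/p')\big),
\end{equation*}
with the value $0$ if $pp'=0$. Since $\int e^{\mathrm ist}\,\omega(ds)=e^{-|t|/2}$, we have the known identity~\cite{vedaldi}
\begin{equation}\label{eq:min}
\min\{p,p'\}=\int[p,p']_s\,\omega(ds).
\end{equation}
Finally, let $h_b(s)=\sqrt{1-b^2}\cos(s\ell(b))$, with $h_1=0$, and let $d_\nu(s)=\int(1-h_b(s))\,\nu(db)\in[0,2]$. The following properties are proved in the Appendix.

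\begin{proposition}\label{prop:Q}
\emph{i)} The function $Q$ is continuous. If $\nu([b,1])\le\nu'([b,1])$ for all $b\in(0,1]$, then $Q(\nu)\le Q(\nu')$.

\emph{ii)} For every profile $\nu$,
\begin{equation}\label{eq:Qint}
Q(\nu)=\int\frac{d_\nu(s)}{1-\phi+\phi\,d_\nu(s)}\,\omega(ds).
\end{equation}

\emph{iii)} If $\nu$ has mean $\varepsilon$, then
\begin{equation}\label{eq:Qbounds}
\frac{\varepsilon}{\sqrt{1-\phi^2(1-\varepsilon^2)}}\le Q(\nu)\le\frac{\varepsilon}{1-\phi(1-\varepsilon)}.
\end{equation}
The lower bound is attained by $\delta_\varepsilon$, and the upper bound by $(1-\varepsilon)\delta_0+\varepsilon\delta_1$.
\end{proposition}

\section{Main Results}\label{sec:results}
We first bound the share of allies on an arbitrary network. We then show that the bound can be attained, and use it to determine when a small minority can convert a whole population.

\subsection{A Bound on the Share of Allies}
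Given a profile $\nu$ and numbers $\mu\ge0$ and $a\in(0,1]$, define the profile $\nu_{\mu,a}$ by
\begin{equation}\label{eq:trim}
\nu_{\mu,a}([b,1])=\min\Big\{1,\frac{\mu+\nu([b,1])}{a}\Big\},\quad 0<b\le1.
\end{equation}
In words, we add a mass $\mu$ of one-way links to $\nu$, keep the most imbalanced mass $a$, and normalise.

\begin{theorem}\label{thm:bound}
Consider the coevolutionary model under Assumption~\ref{a:minority}, with any revision sequence, on a network with profile $\nu$. If the activists have share $\mu$ and the allies have share $a>0$, then
\begin{equation}\label{eq:main}
Q(\nu_{\mu,a})>\eta.
\end{equation}
\end{theorem}

\begin{proof}
All vectors and matrices in this proof are indexed by $\mathcal U$, and we use the inner product $\langle\vect p,\vect q\rangle=\sum_{i\in\mathcal U}v_i\overline{p_i}q_i$. Let $\mat P$ be the restriction of $\mat W$ to $\mathcal U$, so that $\vect o=\vect1-\mat P\vect1$ lists the weights placed on activists. The matrix
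\begin{equation*}
\mat G=(1-\phi)(\mat I-\phi\mat P)^{-1}=(1-\phi)\sum\nolimits_{k\ge0}\phi^k\mat P^k
\end{equation*}
is nonnegative, with $\mat G\vect1\le\vect1$ and $g_{ii}\ge1-\phi$. Let $\mathcal A$ be the set of allies and $\vect\chi$ its indicator vector, and put
\begin{equation*}
\Sigma=\sum_{i,j\in\mathcal A}\min\{v_ig_{ij},v_jg_{ji}\},\quad
E=\langle\vect\chi,\mat G(\vect1-\vect\chi)\rangle\ge0.
\end{equation*}
We bound $\Sigma$ from above using the dynamics, and from below using the profile.

\emph{Step 1: Order of adoption.} For $j\in\mathcal U$, let $\tau_j\in\{1,2,\dots,\infty\}$ be the first time at which $x_j=1$. Fix $i\in\mathcal A$, and let $\vect\chi^i$ indicate the set $\{j\in\mathcal U:\tau_j<\tau_i\}$. The vector $\hat{\vect y}=\vect1-\mat G(\vect1-\vect\chi^i)$ is nonnegative and satisfies
\begin{equation*}
\hat{\vect y}=\phi(\vect o+\mat P\hat{\vect y})+(1-\phi)\vect\chi^i.
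\end{equation*}
Before time $\tau_i$, the actions in $\mathcal U$ are bounded by $\vect\chi^i$, and the opinions of activists are at most $1$. Induction in \eqref{eq:opinion} therefore gives $y_j(t)\le\hat y_j$ for all $j\in\mathcal U$ and $t<\tau_i$. By \eqref{eq:action}, it follows that $\hat y_i\ge\phi\,m_i(\tau_i-1)>\phi\theta$. That is,
\begin{equation*}
\sum\nolimits_{j\in\mathcal U:\,\tau_j\ge\tau_i}g_{ij}<1-\phi\theta.
\end{equation*}
Multiply by $2v_i$ and sum over $i\in\mathcal A$. The terms with $j\notin\mathcal A$ contribute $2E$. For distinct $i,j\in\mathcal A$, at least one of $2v_ig_{ij}$ and $2v_jg_{ji}$ appears. Each diagonal term is at least $v_ig_{ii}+(1-\phi)v_i$. Hence $\Sigma+(1-\phi)a+2E<(2-\phi-\phi\eta)a$, or
\begin{equation}\label{eq:upper}
\Sigma+2E<(1-\phi\eta)a.
\end{equation}

\emph{Step 2: Reversal of paths.} For $s\in\mathbb R$, let $\mat H_s$ have entries $[f_{ij},f_{ji}]_s/v_i$. It is self-adjoint for our inner product, because $[p',p]_s$ is the conjugate of $[p,p']_s$. Its norm is at most one, since for every $\vect q$,
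\begin{equation*}
|\langle\vect q,\mat H_s\vect q\rangle|\le\frac12\sum_{i,j\in\mathcal U}\big(f_{ij}|q_i|^2+f_{ji}|q_j|^2\big)\le\langle\vect q,\vect q\rangle.
\end{equation*}
Thus $\mat M_s=(\mat I-\phi\mat H_s)/(1-\phi)$ is positive definite.

For a sequence $\xi=(i_0,\dots,i_k)$ in $\mathcal U$, with $k\ge0$, write $f(\xi)=v_{i_0}w_{i_0i_1}\cdots w_{i_{k-1}i_k}$, and let $\xi^-$ be the reversed sequence. If $k\ge1$, then $f(\xi)$ is the product of the flows along $\xi$ divided by $v_{i_1}\cdots v_{i_{k-1}}$, and the divisor is the same for $\xi^-$. Since $[\cdot,\cdot]_s$ is multiplicative and $[p,p]_s=p$, for all $k\ge0$ we have
\begin{equation*}
[f(\xi),f(\xi^-)]_s=v_{i_0}\prod\nolimits_{l=1}^k(\mat H_s)_{i_{l-1}i_l}.
\end{equation*}
Now, $v_ig_{ij}$ is the sum of $(1-\phi)\phi^kf(\xi)$ over all sequences from $i$ to $j$, and $v_jg_{ji}$ is the same sum with $f(\xi^-)$ in place of $f(\xi)$. The minimum of two sums is at least the sum of the termwise minima. Applying \eqref{eq:min} to each term gives
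\begin{align}
\Sigma&\ge\sum_{k\ge0}(1-\phi)\phi^k\int\langle\vect\chi,\mat H_s^k\vect\chi\rangle\,\omega(ds)\notag\\
&=\int\langle\vect\chi,\mat M_s^{-1}\vect\chi\rangle\,\omega(ds),\label{eq:lower}
\end{align}
where the series converges uniformly in $s$.

\emph{Step 3: A test vector.} For $\psi\in[0,\phi]$, let
\begin{equation*}
\vect q=\vect1-(1-\psi)(\mat I-\psi\mat P)^{-1}(\vect1-\vect\chi).
\end{equation*}
Then $\vect0\le\vect q\le\vect1$ and
\begin{equation}\label{eq:q}
\vect q=\psi(\vect o+\mat P\vect q)+(1-\psi)\vect\chi.
\end{equation}
The number $J=\langle\vect q,\vect o+\mat P\vect q\rangle$ is continuous in $\psi$. At $\psi=0$ we have $\vect q=\vect\chi$, and so $J\le a$. If $J\le a$ at $\psi=\phi$, choose $\psi=\phi$. Otherwise, choose $\psi$ for which $J=a$. In both cases,
\begin{equation}\label{eq:J}
J\le a,\qquad(\phi-\psi)J=(\phi-\psi)a.
\end{equation}
Put $\rho=(1-\psi)/(1-\phi)$ and $E'=a-\langle\vect\chi,\vect q\rangle$. Since $(\mat I-\psi\mat P)^{-1}$ is entrywise at most $(\mat I-\phi\mat P)^{-1}$, we have $0\le E'\le\rho E$. Define a profile $\tilde\nu$ by
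\begin{equation*}
a\tilde\nu=\langle\vect q,\vect o\rangle\delta_1+\sum_{i,j\in\mathcal U}f_{ij}q_iq_j\,\delta_{b_{ij}}+(a-J)\delta_0.
\end{equation*}
Observe that $\langle\vect q,\vect o\rangle\le\sum_{j\in\mathcal S}\sum_{i\in\mathcal V}f_{ij}=\mu$ and $q_iq_j\le1$. Hence $\tilde\nu([b,1])\le\nu_{\mu,a}([b,1])$ for all $b>0$, and by Proposition~\ref{prop:Q} it suffices to prove $Q(\tilde\nu)>\eta$.

\emph{Step 4: The quadratic estimate.} The real part of $[f_{ij},f_{ji}]_s$ is $\frac12(f_{ij}+f_{ji})h_{b_{ij}}(s)$. As $\vect q$ is real, $h_0=1$ and $h_1=0$,
\begin{equation*}
\langle\vect q,\mat H_s\vect q\rangle=\sum_{i,j\in\mathcal U}f_{ij}q_iq_jh_{b_{ij}}(s)=J-a\,d_{\tilde\nu}(s).
\end{equation*}
From \eqref{eq:q}, $\langle\vect q,\vect q\rangle=\psi J+(1-\psi)(a-E')$. Combining these identities with \eqref{eq:J} yields
\begin{equation*}
\langle\vect q,\mat M_s\vect q\rangle=\frac{a}{c_s}-\rho E',\qquad
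c_s:=\frac{1-\phi}{1-\phi+\phi\,d_{\tilde\nu}(s)}.
\end{equation*}
The quadratic form of $\mat M_s$ is nonnegative at the vector $c_s\vect q-\mat M_s^{-1}\vect\chi$. Expanding it, we obtain
\begin{align*}
\langle\vect\chi,\mat M_s^{-1}\vect\chi\rangle
&\ge2c_s\langle\vect\chi,\vect q\rangle-c_s^2\langle\vect q,\mat M_s\vect q\rangle\\
&=c_sa-(2c_s-\rho c_s^2)E'\ \ge\ c_sa-E,
\end{align*}
because $2c_s-\rho c_s^2\le1/\rho$ and $0\le E'\le\rho E$. By \eqref{eq:Qint}, $\int c_s\,\omega(ds)=1-\phi Q(\tilde\nu)$. Thus \eqref{eq:lower} gives $\Sigma+E\ge(1-\phi Q(\tilde\nu))a$. Comparison with \eqref{eq:upper} shows that $Q(\tilde\nu)>\eta$.
\end{proof}

The left-hand side of \eqref{eq:main} is nonincreasing in $a$, so the theorem is an upper bound on the share of allies. Activists and one-way links enter it in the same way: a share $\mu$ of activists is worth at most an additional mass $\mu$ of one-way links.

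\begin{remark}\label{rem:hetero}
The cost enters only through Step~1. If the players in $\mathcal U$ have a common $\phi$ but individual costs $\eta_i$, the same proof gives \eqref{eq:main} with $\eta$ replaced by the allies' average cost $a^{-1}\sum_{i\in\mathcal A}v_i\eta_i$.
\end{remark}

\subsection{Networks that Attain the Bound}
We now prove a converse. It uses only doubly stochastic networks, so the minority does not need any excess of social power.

\begin{theorem}\label{thm:sharp}
Fix $\phi,\eta\in(0,1)$, a profile $\nu$, and numbers $0\le\mu<a\le1-\mu$ satisfying \eqref{eq:main}. For every open neighbourhood $\mathcal N$ of $\nu$, there are an integer $F$ and a sequence of irreducible doubly stochastic networks, with $n\to\infty$ and profiles in $\mathcal N$, on which Assumption~\ref{a:minority} holds and:

\emph{i)} the activists are $F$ founders and $(\mu+o(1))n$ committed players, with no committed players if $\mu=0$;

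\emph{ii)} under every revision sequence satisfying Assumption~\ref{a:revision}, at least $(a-o(1))n$ players of $\mathcal U$ cooperate from some time onwards;

\emph{iii)} if $a=1-\mu$, then under every such sequence the state converges to $(\vect1,\vect1)$.
\end{theorem}

\begin{proof}
Put $\zeta=\mu/a<1$ and $\nu^+=\nu_{0,a-\mu}$. By \eqref{eq:trim}, there is a profile $\nu^-$ such that
\begin{align*}
\nu&=(a-\mu)\nu^++(1-a+\mu)\nu^-,\\
\nu_{\mu,a}&=\zeta\delta_1+(1-\zeta)\nu^+.
\end{align*}

\emph{Step 1: A walk on the integers.} For a probability distribution $\kappa$ on $\mathbb Z$, let $Y_\kappa$ be a sum of $N$ independent steps, each equal to $+\infty$ with probability $\zeta$ and otherwise drawn from $\kappa$. We seek a finitely supported $\kappa$ with
\begin{equation}\label{eq:walk}
\mathbb P(Y_\kappa>0)>\theta.
\end{equation}
First, replace $\nu^+$ by a nearby profile $\nu'$ that has no atoms and has compact support in $(0,1)$. By continuity, we can keep $Q(\zeta\delta_1+(1-\zeta)\nu')>\eta$. The corresponding sum in Definition~\ref{d:Q} is almost surely nonzero, so it is positive with probability greater than $(1+\eta)/2=\theta$.

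Next, round each length $\ell(b)$ up to a multiple of $1/R$, and change $b$ accordingly. This turns $\nu'$ into a finitely supported profile $\hat\nu$. Let $\kappa(k)$ be the probability that a $\hat\nu$-step equals $k/R$. As $R\to\infty$, we have $\hat\nu\to\nu'$, and $Y_\kappa/R$ converges in distribution on $[-\infty,\infty]$ to the preceding sum. Since $(0,\infty]$ is open, \eqref{eq:walk} holds for large $R$. We fix $\nu'$ and $R$ so that also
\begin{equation}\label{eq:limit}
(a-\mu)\hat\nu+(1-a+\mu)\nu^-\in\mathcal N.
\end{equation}
Note that if $\ell(b)=k/R$, then $\kappa(\pm k)=\hat\nu(\{b\})(1\pm b)/2$.

Let $\kappa$ be supported in $\{\pm1,\dots,\pm D\}$. Choose $y_*<1$ with $y_*\mathbb P(Y_\kappa>0)>\theta$. Then choose $F$ so large that $m_*=(1-(D+1)/F)\,y_*$ satisfies
\begin{equation}\label{eq:founders}
m_*>\theta,\qquad\phi m_*+1-\phi\ge y_*.
\end{equation}

\emph{Step 2: The network.} Let $L$ be large and even. The population consists of a \emph{line} $\mathcal L=\{1,\dots,L\}$, the $F$ founders, $C$ committed players and $B$ \emph{bystanders}, where
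\begin{equation*}
C=2\lceil\zeta L/2\rceil<L,\qquad B=2\lceil(1-a-\mu)L/(2a)\rceil.
\end{equation*}
The line and the bystanders form $\mathcal U$. As $L\to\infty$, we have $L/n\to a$, $C/n\to\mu$ and $B/n\to1-a-\mu$.

Set $w_{ij}=(1-C/L)\kappa(i-j)$ for $i,j\in\mathcal L$. Put weight $1/L$ in both directions between each line player and each committed player, and weight $1/B$ on every ordered pair of bystanders, including self-loops. The row and column sums of $i\in\mathcal L$ now fall short of $1$ by amounts $\Delta_i,\Delta_i'\ge0$. These deficits have the same total,
\begin{equation*}
\Delta=(1-C/L)\sum\nolimits_k|k|\kappa(k)\le D.
\end{equation*}
For each founder $j$, set $w_{ij}=\Delta_i/F$ and $w_{ji}=\Delta'_i/F$. Put weight $(1-\Delta/F)/F$ on every ordered pair of founders, including self-loops. All other weights are zero, and $\mat W$ is doubly stochastic.

We make two adjustments that preserve all row and column sums. First, split the line, the committed players and the bystanders into pairs, and give the members of each pair opposite labels $\sigma_i=\pm1$. A \emph{block} consists either of a line pair and a committed pair, or of two distinct bystander pairs taken in a fixed order. Assign a number $b\in[0,1]$ to each block. For $i$ in its first pair and $j$ in its second, multiply $w_{ij}$ by $1+b\sigma_i\sigma_j$ and $w_{ji}$ by $1-b\sigma_i\sigma_j$. These links now have imbalance $b$, while the total weight that a player gives to, or receives from, the other pair is unchanged. Each kind of block is either absent or occurs a number of times tending to infinity. We can therefore choose the numbers so that, for each kind present, their empirical distribution tends to $\nu^-$.

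Second, if $B>0$, select one founder and one bystander. Reduce both of their self-loops by the smaller of the two, which is at most $1/F$, and join them by a link of this weight in both directions.

The network is now weakly connected. Indeed, every line player reaches a founder by repeating a fixed step in the support of $\kappa$, the committed players are adjacent to the line, and the bystanders are adjacent to each other. A weakly connected doubly stochastic matrix is irreducible.

As $L\to\infty$, the links within the line contribute $(a-\mu)\hat\nu$ to the profile. The two kinds of block contribute $2\mu\nu^-$ and $(1-a-\mu)\nu^-$, and the remaining links carry flow $O(1/n)$. By \eqref{eq:limit}, $\nu_{\mat W}\in\mathcal N$ for large $L$.

\emph{Step 3: The dynamics.} Each founder places weight at least $1-(D+1)/F$ on founders. By \eqref{eq:founders} and induction, the founders always cooperate and hold opinions at least $y_*$. The same is true of the committed players.

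Let $\underline x_j$ and $\underline y_j$ be the lower limits of $x_j(t)$ and $y_j(t)$, and let $\underline m_j=\sum_lw_{jl}\underline y_l$. By Assumption~\ref{a:revision}, every player with $\gamma_j=0$ satisfies
\begin{equation}\label{eq:liminf}
\underline y_j\ge\phi\underline m_j+(1-\phi)\underline x_j,
\end{equation}
and $\underline m_j>\theta$ implies $\underline x_j=1$. Line players place no weight on bystanders, so for $j\in\mathcal L$,
\begin{equation}\label{eq:iterate}
\underline m_j\ge y_*\sum_{l\in\mathcal S}w_{jl}+\sum_{l\in\mathcal L}w_{jl}\big[(1-\phi)\underline x_l+\phi\underline m_l\big].
\end{equation}

Suppose that some line player has $\underline x_i=0$, and take the smallest such $i$. Run a random walk from $i$ with transition matrix $\mat W$. Let $\Omega$ be the event that it meets an activist within $N$ steps, or lies in $\{1,\dots,i-1\}$ at step $N$. Iterating \eqref{eq:iterate} gives $\underline m_i\ge y_*\mathbb P(\Omega)$.

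From $j\in\mathcal L$, the walk moves to a committed player with probability $C/L\ge\zeta$. Otherwise it draws $k$ from $\kappa$ and moves to $j-k$, or to a founder if $j-k$ is not a position on the line. It can thus be coupled with $Y_\kappa$ so that, until it meets an activist, an infinite step sends it to a committed player and a finite step $k$ sends it to an activist or from $j$ to $j-k$. Under this coupling, $Y_\kappa>0$ implies $\Omega$. Hence $\underline m_i\ge y_*\mathbb P(Y_\kappa>0)>\theta$, which contradicts $\underline x_i=0$. The whole line therefore cooperates eventually, proving ii).

If $a=1-\mu$, there are no bystanders, so $\underline x_j=1$ for all $j$. Then \eqref{eq:liminf} gives $\min_j\underline y_j\ge\phi\min_j\underline y_j+1-\phi$. Hence all opinions tend to $1$, proving iii).
\end{proof}

\begin{remark}\label{rem:match}
Suppose that, along a sequence of networks, the profiles tend to $\nu$ and the shares tend to $\mu$ and $a>0$. The tails in \eqref{eq:trim} converge at every $b$ that is not an atom of $\nu$, so Theorem~\ref{thm:bound} and continuity give $Q(\nu_{\mu,a})\ge\eta$. For $\mu<a$, the two theorems therefore match except when $Q(\nu_{\mu,a})=\eta$, a case we do not decide. The restriction $\mu<a$ does not affect the largest attainable share of a minority: if $0<\mu<1/2$, then \eqref{eq:main} holds for $a$ slightly above $\mu$, since $Q(\nu_{\mu,\mu})=Q(\delta_1)=1$.
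\end{remark}

\subsection{Contagion and Critical Mass}
We say that a profile $\nu$ \emph{supports contagion} if there is a sequence of instances of the model, satisfying Assumptions~\ref{a:revision} and~\ref{a:minority}, along which $\nu_{\mat W}\to\nu$, $\mu\to0$ and $a\to1$. Define
\begin{equation*}
\varepsilon_-=\frac{\eta(1-\phi)}{1-\phi\eta},\qquad
\varepsilon_+=\eta\sqrt{\frac{1-\phi^2}{1-\phi^2\eta^2}}.
\end{equation*}

\begin{theorem}\label{thm:contagion}
Fix $\phi,\eta\in(0,1)$. A profile $\nu$ supports contagion if $\eta<Q(\nu)$, and does not if $\eta>Q(\nu)$. In the first case, one can use doubly stochastic networks with no prejudiced players, on which the state converges to $(\vect1,\vect1)$ under every revision sequence satisfying Assumption~\ref{a:revision}.

In particular, no profile with mean below $\varepsilon_-$ supports contagion, and every profile with mean above $\varepsilon_+$ does. Neither constant can be improved.
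\end{theorem}

\begin{proof}
Since $\nu_{0,1}=\nu$, Remark~\ref{rem:match} shows that contagion requires $Q(\nu)\ge\eta$. If $Q(\nu)>\eta$, apply Theorem~\ref{thm:sharp} with $\mu=0$ and $a=1$ to a sequence of neighbourhoods shrinking to $\nu$. For the $k$th neighbourhood, select a network with $F/n<1/k$. This gives the required sequence.

Both bounds in \eqref{eq:Qbounds} increase strictly with $\varepsilon$. The upper bound equals $\eta$ at $\varepsilon_-$, and the lower bound equals $\eta$ at $\varepsilon_+$. As both bounds are attained for every $\varepsilon$, the last two claims follow.
\end{proof}

As $\phi\to0$, the dynamics reduce to a threshold rule on actions, and $\varepsilon_-$ and $\varepsilon_+$ both tend to $\eta$. Only the mean imbalance matters in that limit, and zero imbalance corresponds to the bound of one half in~\cite{morris}. With opinions, the way in which imbalance is distributed matters as well. As $\phi\to1$, the mean imbalance needed is of order $1-\phi$ if it is concentrated on one-way links, and of order $\sqrt{1-\phi}$ if it is spread evenly over all links.

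Our last result gives the best bound that uses the mean imbalance alone. It is expressed through
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1{\varepsilon_-}=\frac{\beta}{2\alpha(1-r/n)}-\frac\beta\lambda,
\end{equation}
which exceeds $1$ because $\eta<1$.

\begin{theorem}\label{thm:mass}
Under Assumption~\ref{a:minority}, on a network whose profile has mean $\varepsilon$,
\begin{equation}\label{eq:linear}
a\le\min\{1-\mu,\ \Lambda(\mu+\varepsilon)\}.
\end{equation}
For any prescribed limits $\mu\in[0,1/2)$ and $\varepsilon\in[0,1]$, equality is approached along a sequence of doubly stochastic networks, which can be taken undirected if $\varepsilon=0$. Over all undirected networks, the infimum of the fraction of activists that can lead the population to $(\vect1,\vect1)$ is $1/(1+\Lambda)$.
\end{theorem}

\begin{proof}
Clearly $a\le1-\mu$, and we may assume $a>0$. Integrating \eqref{eq:trim} over $b$ shows that $\nu_{\mu,a}$ has mean at most $(\mu+\varepsilon)/a$. By Theorem~\ref{thm:bound} and \eqref{eq:Qbounds}, this mean exceeds $\varepsilon_-$. This proves \eqref{eq:linear}.

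For sharpness, the case $\mu=\varepsilon=0$ is obtained with no activists. Otherwise, take $\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_1$. Then $\nu_{\mu,a}$ is supported on $\{0,1\}$ and has mean $\min\{1,(\mu+\varepsilon)/a\}$. By Proposition~\ref{prop:Q}, \eqref{eq:main} holds whenever $a<\Lambda(\mu+\varepsilon)$. The right-hand side of \eqref{eq:linear} exceeds $\mu$, so we can apply Theorem~\ref{thm:sharp} with $a$ increasing to it and with neighbourhoods shrinking to $\nu$, selecting a sufficiently large network each time.

If $\varepsilon=0$, we modify that construction to make $\mat W$ symmetric. Take $\kappa$ uniform on $\{\pm1,\dots,\pm D\}$, and $b=0$ in every block. In this case $Q(\nu_{\mu,a})=\mathbb P(Y_\kappa=\infty)$. Conditionally on being finite, $Y_\kappa$ is symmetric, and vanishes with probability at most $1/(2D)$. Hence
\begin{equation*}
\mathbb P(Y_\kappa>0)\ge\frac{1+Q(\nu_{\mu,a})}{2}-\frac1{4D},
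\end{equation*}
so \eqref{eq:walk} holds for large $D$. The rest of the construction now produces a symmetric matrix, and Step~3 is unchanged.

Finally, converting a whole undirected network requires $1-\mu\le\Lambda\mu$. Conversely, for $1/(1+\Lambda)<\mu<1/2$, the symmetric construction with $a=1-\mu$ converges to $(\vect1,\vect1)$.
\end{proof}

Thus $\Lambda$ is the supremum of the number of allies per activist over undirected networks. The equilibrium conditions in~\cite{davidson} depend only on $\eta$, which is symmetric in $\beta$ and $\lambda$. In contrast, \eqref{eq:Lambda} shows that social influence and self-consistency play different roles in the spread of cooperation. For example, let $\eta=0.2$. If $\beta=9\lambda$, then $\Lambda=41$, and the critical mass is about $2.4\%$ of the population. Exchanging $\beta$ and $\lambda$ leaves $\eta$ unchanged, but gives $\Lambda\approx5.4$ and a critical mass of about $15.5\%$.

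\section{Conclusion}\label{sec:conclusion}
For the homogeneous coevolutionary PGG, we bounded the share of allies that a minority can win in terms of the distribution of link imbalances, and showed that the bound is asymptotically attained outside a case of equality. The bound gives an explicit critical cost for contagion and the exact critical mass over undirected networks. Several questions remain. Our extremal networks are designed for the purpose, and we do not know how closely random or empirical networks with the same profile approach them. Remark~\ref{rem:hetero} extends the bound to unequal costs, but we have no matching construction in that case, and no corresponding formula when $\phi$ varies between players. It would also be of interest to treat nonlinear PGGs, in which best responses depend on the actions of others as well as on their opinions.

\appendix

\textit{Proof of Proposition~\ref{prop:Q}:} Condition on $N=k$ and on the imbalances $b_1,\dots,b_k$ in Definition~\ref{d:Q}. The vector $\vect\sigma\in\{\pm1\}^k$ of chosen signs has probability $p(\vect\sigma)=\prod_j(1+\sigma_jb_j)/2$. When $p(\vect\sigma)>0$, the sum of the steps is $\log(p(\vect\sigma)/p(-\vect\sigma))$, which may be $+\infty$. The conditional expectation of $\sgn Z_\nu$ is therefore
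\begin{equation*}
V_k(b_1,\dots,b_k)=\frac12\sum\nolimits_{\vect\sigma}|p(\vect\sigma)-p(-\vect\sigma)|\in[0,1],
\end{equation*}
and
\begin{equation}\label{eq:series}
Q(\nu)=\sum_{k\ge1}(1-\phi)\phi^{k-1}\int V_k\,d\nu^{\otimes k}.
\end{equation}
On $[-1,1]^k$, the function $V_k$ is continuous. It is convex in each variable separately, being a sum of absolute values of affine functions of that variable. It is also even in each variable, and hence nondecreasing in each variable on $[0,1]$. Together with \eqref{eq:series}, this proves i).

For ii), \eqref{eq:min} and multiplicativity give
\begin{equation*}
1-V_k=\sum_{\vect\sigma}\min\{p(\vect\sigma),p(-\vect\sigma)\}=\int\prod_{j=1}^kh_{b_j}(s)\,\omega(ds).
\end{equation*}
Averaging over the $b_j$ turns the product into $(1-d_\nu(s))^k$. Summing the geometric series in \eqref{eq:series} yields \eqref{eq:Qint}.

For iii), apply convexity in one variable at a time to obtain
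\begin{equation*}
Q(\delta_\varepsilon)\le Q(\nu)\le Q\big((1-\varepsilon)\delta_0+\varepsilon\delta_1\big).
\end{equation*}
The last term is the probability that some step is infinite, namely $1-\mathbb E(1-\varepsilon)^N$, which is the upper bound in \eqref{eq:Qbounds}. For the first term, let $X_k$ be a walk from $0$ with steps $\pm1$ of probabilities $(1\pm\varepsilon)/2$, so that $V_k(\varepsilon,\dots,\varepsilon)=\mathbb E\sgn X_k$. At any given time, the transitions $1\to0$ and $-1\to0$ are equally likely, because $(1-\varepsilon)\mathbb P(X_k=1)=(1+\varepsilon)\mathbb P(X_k=-1)$. Hence $\mathbb E\sgn X_{k+1}-\mathbb E\sgn X_k=\varepsilon\,\mathbb P(X_k=0)$. Since $\mathbb P(N>k)=\phi^k$,
\begin{equation*}
Q(\delta_\varepsilon)=\varepsilon\sum_{j\ge0}\binom{2j}{j}\Big(\frac{\phi^2(1-\varepsilon^2)}4\Big)^j,
\end{equation*}
and this series sums to the lower bound in \eqref{eq:Qbounds}.\hfill$\square$

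\end{document}
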